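\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage,algorithm,algorithmic}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Dev}{Dev}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}

\title{A Short Analysis of Representation Learning\\ in General-sum Low-rank Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit equilibrium learning in general-sum Markov games whose transitions have rank $d$ under an unknown representation. Ni, Song, Zhang, Jin and Wang proved that maximum likelihood estimation with an elliptical bonus finds an $\varepsilon$-approximate Nash, correlated or coarse correlated equilibrium in $\tilde O(H^6d^4A^2/\varepsilon^2)$ rounds, where $H$ is the horizon and $A$ is the number of joint actions. We give a short, self-contained proof for the same algorithm and parameters. It uses no elliptical potential lemma, no covariance matrix of the true features, and no induction over optimistic or pessimistic value functions. The exploration bound comes from an elementary fact: the trace of a nonnegative matrix is at most its rank times its largest row sum. The proof gives the smaller bound $\tilde O((H^4d^4A^2+H^6dA)/\varepsilon^2)$ and extends to factored games.
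\end{abstract}

\section{Introduction}
Markov games \citep{shapley,littman} describe several agents who act in a common environment, each for its own reward. When the state space is large, learning an equilibrium from few samples calls for a compact description of the state. Low-rank Markov games make this precise: the transition kernel factors through a $d$-dimensional feature map that the learner does not know.

The main theorem of \citet[Theorem 4.1]{ni} states that an optimistic model-based algorithm learns such games with polynomially many samples. Its proof imports a maximum likelihood bound, a covariance concentration theorem and the elliptical potential lemma. It then establishes two ``one-step back'' inequalities, for the learned and the true features, and runs four recursions over value functions. Much of this work has one cause. The learned features change in every round and cannot carry a potential, so each error is moved into the ellipsoidal geometry of the true features. This suggests a question:

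\begin{center}
\emph{Can the progress of the algorithm be measured without the geometry of the true features?}
\end{center}

We show that it can. Our contributions are as follows.
\begin{enumerate}
\item We give a potential lemma for probability measures that span a $d$-dimensional space (Lemma~\ref{lem:potential}). Its proof is one telescoping sum and a comparison of trace with rank. It applies directly to state distributions, and so replaces the one-step back inequality for the true model, the elliptical potential lemma and the determinant bound together.
\item We prove the main theorem of \citet{ni} from first principles, with a smaller sample bound (Theorem~\ref{thm:main}). One pointwise inequality for the bonus replaces the separate optimism and pessimism inductions and covers all three equilibrium notions. Both concentration statements follow from a single application of Markov's inequality.
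\item The same argument proves their theorem on factored games, and lowers the exponent of $d$ from $2(L+1)^2$ to $L^2+3L$ for neighborhoods of size $L$ (Theorem~\ref{thm:factor}).
\end{enumerate}
We do not treat their Theorem 4.2, which concerns a different, model-free algorithm for block games.

\subsection{Related Works}
\paragraph{Markov Games} Returning the iterate with the smallest difference between upper and lower values is familiar from tabular games \citep{liu}. Equilibrium learning with general function approximation has also been studied through decision-estimation coefficients \citep{chen} and decoupling coefficients \citep{xiong}. Those results concern other algorithms with other oracles.

\paragraph{Representation Learning in RL} The low-rank model with a likelihood oracle is due to \citet{flambe}. The algorithm and analysis of \citet{ni} extend \textsc{Rep-UCB} \citep{uehara}, and \citet{cheng} give a reward-free variant. The closest recent analyses concern different single-agent algorithms. \citet{optac} work directly with the empirical Gram matrix and obtain optimism up to the model error at the current step. \citet{marking} reach near-optimal rates with a new bonus that bounds the model error at the next step. Our Lemma~\ref{lem:bonus} is the learned-model inequality of \citet{uehara}, put in a similar pointwise form. The simulation lemma \citep{kearns}, the likelihood argument \citep{zhang,flambe} and the covariance comparison \citep{zanette} are also known. We include short proofs of all four.

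\paragraph{Potential Arguments} \citet{xie} replace the elliptical potential by a scalar potential at each state, given one distribution that covers all occupancy measures. In low-rank models the occupancy measures lie in a $d$-dimensional space, and such a distribution can be built from a barycentric spanner \citep{density}. Other substitutes track the volume of a zonotope \citep{marking} or the minors of a nonnegative matrix \citep[Lemma 3]{minors}. We take the Cauchy--Schwarz step and the scalar telescoping from \citet{xie}, but need no covering distribution, spanner, volume or determinant. That the trace of a stochastic matrix is at most its rank is folklore, and \citet{russo} use a different trace--rank inequality for bandits. We have not seen the proof of Lemma~\ref{lem:potential} elsewhere, although bounds of the same order follow from the earlier methods.

\section{Problem Settings}
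A game with $M$ players has a state space $\cS$, a joint action space $\cA=\cA_1\times\dots\times\cA_M$ of size $A$, a horizon $H$ and an initial distribution $d_1$. The rewards $r_{h,i}:\cS\times\cA\to[0,1]$ are known, and the transition densities $P^\star_h(s'|s,a)$ are not. A policy $\pi$ consists of maps $\pi_h$ from states to distributions on $\cA$. For transitions $P$ and any reward sequence $r=(r_h)$, let
\[
v^\pi_{P,r}=\E^\pi_P\Big[\sum_{h=1}^H r_h(s_h,a_h)\Big],\qquad s_1\sim d_1 .
\]

\subsection{Solution Concepts}
Each solution concept specifies a set $\Dev_i(\pi)$ of policies that player $i$ can bring about alone. For Nash equilibria (NE) and coarse correlated equilibria (CCE), these are the policies $\pi_i'\times\pi_{-i}$. For correlated equilibria (CE), they arise by replacing the recommended action $a_i$ with $\omega_h(s,a_i)$, for arbitrary maps $\omega_h:\cS\times\cA_i\to\cA_i$.

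\begin{definition}[NE, CCE, CE]
Let $\Gap(\pi)=\max_{i}\sup_{\pi'\in\Dev_i(\pi)}\big(v^{\pi'}_{P^\star,r_i}-v^{\pi}_{P^\star,r_i}\big)$. The policy $\pi$ is an $\varepsilon$-approximate equilibrium if $\Gap(\pi)<\varepsilon$. For NE, it must also be a product policy.
\end{definition}

\subsection{Low-Rank Markov Games}
\begin{definition}[Low-Rank Markov Game]
A rank-$d$ model is a pair $\phi:\cS\times\cA\to\mathbb R^d$, $w:\cS\to\mathbb R^d$ such that $\phi(s,a)^\top w(\cdot)$ is a probability density for each $(s,a)$, and
\begin{equation}\label{eq:norm}
\|\phi(s,a)\|_2\le1,\qquad \Big\|\int w(s')g(s')\,ds'\Big\|_2\le\sqrt d\quad\text{for all }g:\cS\to[0,1].
\end{equation}
The game is low-rank if each $P^\star_h$ is given by a rank-$d$ model $(\phi_h^\star,w_h^\star)$.
\end{definition}

\begin{remark}
Condition \eqref{eq:norm} is the standard normalization \citep{flambe,uehara}. \citet{ni} print its second half as $\|w(s')\|_2\le\sqrt d$, which implies ours when $ds'$ is a probability measure. Their proofs use the integral form (see their Lemmas B.3 and C.1). Under counting measure the pointwise form alone would make the theorem false; see Remark~\ref{rem:norm}.
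\end{remark}

\paragraph{Learning Objective} The learner has finite classes $\cM_h=\Phi_h\times\Psi_h$ of rank-$d$ models that contain the true ones. Write $|\cM|=\max_h|\cM_h|$ and $|\Phi|=\max_h|\Phi_h|$. The aim is to find an $\varepsilon$-approximate equilibrium with a number of rollouts that does not depend on $|\cS|$.

\section{Algorithm Description}
Algorithm~\ref{alg} restates Algorithm 1 of \citet{ni}. Each triple comes from a fresh rollout.

\begin{algorithm}[h]
\caption{The model-based algorithm of \citet{ni}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $N,\lambda,\alpha,\{\zeta^{(n)}\}$. Start with the uniform policy $\pi^{(0)}$ and empty datasets $\cD_h,\tilde\cD_h$.
\FOR{round $n=1,\dots,N$}
\STATE For each $h$, run $\pi^{(n-1)}$ with a uniform action at step $h$, and add $(s_h,a_h,s_{h+1})$ to $\cD_h$.
\STATE For each $h$, run $\pi^{(n-1)}$ with uniform actions at steps $h-1$ (if $h>1$) and $h$, and add $(s_h,a_h,s_{h+1})$ to $\tilde\cD_h$.
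\STATE Compute the model $\hat P$, the bonus $\beta$, the policy $\pi^{(n)}$ and the number $\Delta^{(n)}$ as described below.
\ENDFOR
\STATE \textbf{Return} the policy $\hat\pi=\pi^{(n)}$ with the smallest $\Delta^{(n)}$.
\end{algorithmic}
\end{algorithm}

\subsection{Representation Learning}
The pair $(\hat\phi_h,\hat w_h)$ maximizes the likelihood of $\cD_h\cup\tilde\cD_h$ over $\cM_h$, and $\hat P_h(s'|s,a)=\hat\phi_h(s,a)^\top\hat w_h(s')$.

\subsection{Planning}
The bonus is
\[
\beta_h(s,a)=\min\big\{\alpha\|\hat\phi_h(s,a)\|_{\Sigma_h^{-1}},H\big\},\qquad
\Sigma_h=\lambda I+\sum_{(s,a)\in\cD_h}\hat\phi_h(s,a)\hat\phi_h(s,a)^\top .
\]
An oracle returns an NE, CCE or CE $\pi^{(n)}$ of the game with transitions $\hat P$ and rewards $r_i+\beta$. In all three cases,
\begin{equation}\label{eq:oracle}
v^{\pi'}_{\hat P,r_i+\beta}\le v^{\pi^{(n)}}_{\hat P,r_i+\beta}\qquad\text{for all $i$ and all }\pi'\in\Dev_i(\pi^{(n)}).
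\end{equation}
Since values are linear in the reward, the selection criterion is
\begin{equation}\label{eq:delta}
\Delta^{(n)}:=\max_i\Big\{v^{\pi^{(n)}}_{\hat P,r_i+\beta}-v^{\pi^{(n)}}_{\hat P,r_i-\beta}\Big\}+2H\sqrt{A\zeta^{(n)}}
=2v^{\pi^{(n)}}_{\hat P,\beta}+2H\sqrt{A\zeta^{(n)}} .
\end{equation}

\section{Theoretical Results}
\begin{theorem}[PAC guarantee of Algorithm~\ref{alg}]\label{thm:main}
Let $\varepsilon,\delta\in(0,1)$ and $\iota=\log(4NH|\cM|/\delta)$. Suppose that
\begin{equation}\label{eq:param}
\lambda\ge16d\log\frac{4NH|\Phi|}{\delta},\qquad \alpha^2\ge H^2(16A\iota+2d\lambda),\qquad \zeta^{(n)}\ge\frac{2\iota}{n}.
\end{equation}
Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:bound}
\Gap(\hat\pi)\le 7H\sqrt{\frac{dA(d\alpha^2+H^4\iota)\log(N+1)}{N}}+\frac{2H}{N}\sum_{n=1}^N\sqrt{A\zeta^{(n)}} .
\end{equation}
In particular, take
\[
\lambda=\Theta\Big(d\log\frac{NH|\Phi|}{\delta}\Big),\qquad \alpha=\Theta\big(Hd\sqrt{A\iota}\big),\qquad \zeta^{(n)}=\Theta(\iota/n),
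\]
with constants large enough for \eqref{eq:param}. Then $\hat\pi$ is an $\varepsilon$-approximate NE, CCE or CE, according to the oracle, with probability at least $1-\delta$ for some
\[
N=O\Big(\frac{H^4d^4A^2+H^6dA}{\varepsilon^2}\log^2\frac{2HdA|\cM|}{\delta\varepsilon}\Big).
\]
\end{theorem}

These are the parameters of \citet[Theorem 4.1]{ni}. Their bound has the same logarithmic factor and $H^6d^4A^2$ in the numerator, so Theorem~\ref{thm:main} implies it.

The proof is in Appendix~\ref{app:main}. It follows one function, the largest error $e_h(s)$ of the learned model at the state $s$. The bonus dominates $H\hat P_he_{h+1}$ pointwise, which gives $\Gap(\pi^{(n)})\le\Delta^{(n)}$. Both the bonus and $e_h$ are small under the state distributions of earlier rounds. Those distributions span at most $d$ dimensions, so both are also small under the current one, on average over $n$.

The same proof handles factored games, where $A$ is replaced by a power of $\tilde A=\max_i|\cA_i|$.

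\begin{definition}[Low-Rank Factored Markov Game]
Here $s=(s_1,\dots,s_M)$ and
\[
P^\star_h(s'|s,a)=\prod_{i=1}^M\phi^\star_{h,i}(s[Z_i],a_i)^\top w^\star_{h,i}(s_i'),\qquad |Z_i|\le L .
\]
Each factor lies in a finite class $\cM_{h,i}$ of rank-$d$ models. The products $\bigotimes_{j\in Z_i}w_j$ of candidates satisfy the integral bound in \eqref{eq:norm} with $d^L$ in place of $d$.
\end{definition}
The last condition is the one used in Lemma D.2 of \citet{ni}. It too follows from their pointwise bound when the reference measures are probability measures. Their algorithm now fits each factor by maximum likelihood and uses $\beta_h=\sum_i\beta_{h,i}$, where $\beta_{h,i}$ is the bonus built from the feature $\bar\phi_{h,i}=\bigotimes_{j\in Z_i}\hat\phi_{h,j}$. The last term of \eqref{eq:delta} becomes $2HM(\tilde A\zeta^{(n)})^{1/2}$, and $|\cM|,|\Phi|$ denote maxima over $h$ and $i$.

\begin{theorem}[PAC guarantee in factored games]\label{thm:factor}
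Let $L=O(1)$ and $\iota=\log(4NHM|\cM|/\delta)$. Take $\lambda=\Theta(Ld^L\log(NHM|\Phi|/\delta))$, $\alpha=\Theta(H\tilde Ad^L\sqrt{L\iota})$ and $\zeta^{(n)}=\Theta(\iota/n)$, with suitable constants. Then $\hat\pi$ is an $\varepsilon$-approximate NE, CCE or CE with probability at least $1-\delta$ for some
\[
N=O\Big(\frac{H^4M^2d^{L^2+3L}\tilde A^{L+2}+H^6M^4d^L\tilde A}{\varepsilon^2}\log^2\frac{2Hd\tilde AM|\cM|}{\delta\varepsilon}\Big).
\]
\end{theorem}
This implies Theorem 4.3 of \citet{ni}, whose numerator is $H^6M^4d^{2(L+1)^2}\tilde A^{2(L+1)}$. The proof is in Appendix~\ref{app:factor}.

\section{Discussion and Future Works}
The low-rank assumption enters the proof in two separate ways. The learned features make the bonus valid. The true model supplies only the dimension of the span of its state distributions. It would be interesting to find an equally short analysis of the model-free algorithm, and to see whether the near-optimal single-agent rates of \citet{marking} can be obtained for games by similar means.

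\appendix
\section{Additional Notations}
Write $x=(s,a)$, $\nu(f)=\int f\,d\nu$, $(P_hg)(x)=\int P_h(s'|x)g(s')\,ds'$ and $\TV(p,q)=\frac12\int|p-q|$. A function of $s$ is also regarded as a function of $x$. We omit the round $n$ from the notation when it is fixed. The model error in round $n$ is
\[
e_h(s)=\max_a\TV\big(\hat P_h(\cdot|s,a),P^\star_h(\cdot|s,a)\big)\in[0,1].
\]
Let $\mu_h^{(t)}$ be the law of $s_h$ under $\pi^{(t)}$ and $P^\star$. Let $\rho_h=\sum_{t=0}^{n-1}\mu_h^{(t)}\otimes\mathrm{Unif}(\cA)$. This measure of mass $n$ is the sum of the conditional laws, given the past, of the $n$ pairs $x$ in $\cD_h$. Define $\tilde\rho_h$ in the same way for $\tilde\cD_h$. For $f\ge0$, $\nu\in\{\rho_h,\tilde\rho_h\}$ and $g:\cS\to[0,1]$, the sampling rule gives
\begin{equation}\label{eq:sampling}
\nu\big(\max_a f(\cdot,a)\big)\le A\,\nu(f),\qquad \rho_h(P^\star_hg)=\tilde\rho_{h+1}(g)\quad(h<H).
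\end{equation}

\section{Analysis of the Model-Based Method}\label{app:main}
We assume \eqref{eq:param} throughout this section.

\subsection{Bellman's Equation}
\begin{lemma}[Simulation]\label{lem:sim}
Suppose that $\TV(P_h(\cdot|s,a),P_h'(\cdot|s,a))\le e_h(s)$ for all $h,s,a$. For every policy $\pi$ and all rewards $r_h\in[0,R]$, we have $|v^\pi_{P,r}-v^\pi_{P',r}|\le HR\,v^\pi_{P,e}$.
\end{lemma}
\begin{proof}
Let $V_h\in[0,HR]$ be the value function of $\pi$ under $(P',r)$, with $V_{H+1}=0$. Telescoping and Bellman's equation give
\[
v^\pi_{P,r}-v^\pi_{P',r}=\sum_h\E^\pi_P\big[r_h(x_h)+V_{h+1}(s_{h+1})-V_h(s_h)\big]=\sum_h\E^\pi_P\big[\big((P_h-P_h')V_{h+1}\big)(x_h)\big].
\]
The last integrand is at most $HR\,e_h(s_h)$ in absolute value.
\end{proof}

\subsection{High Probability Events}
Let $\cE$ be the event that, in all rounds and for all $h$ and $\theta\in\mathbb R^d$,
\begin{gather}
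\rho_h(e_h^2)+\tilde\rho_h(e_h^2)\le2A\iota,\label{eq:E1}\\
\tfrac12\rho_h\big((\theta^\top\hat\phi_h)^2\big)\le\|\theta\|_{\Sigma_h}^2\le2\rho_h\big((\theta^\top\hat\phi_h)^2\big)+2\lambda\|\theta\|_2^2.\label{eq:E2}
\end{gather}

\begin{lemma}\label{lem:event}
The event $\cE$ has probability at least $1-\delta$.
\end{lemma}
\begin{proof}
For \eqref{eq:E1}, fix $n$, $h$ and a kernel $P$ from $\cM_h$, and let $\tau(x)=\TV(P(\cdot|x),P^\star_h(\cdot|x))$. To each triple $(x,s')$ of $\cD_h\cup\tilde\cD_h$, in order of collection, attach $Y=\sqrt{P(s'|x)/P_h^\star(s'|x)}$. Cauchy--Schwarz applied to $|p-q|=|\sqrt p-\sqrt q|(\sqrt p+\sqrt q)$ gives $\TV(p,q)^2\le2(1-\int\sqrt{pq})$. So the mean of $Y$ given the past and $x$ is at most $1-\tau(x)^2/2$. By Lemma~\ref{lem:markov} and a union bound, except with probability $\delta/4$,
\[
\sum\log Y+\tfrac12(\rho_h+\tilde\rho_h)(\tau^2)\le\iota\qquad\text{for all }n,h,P.
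\]
For the likelihood maximizer, $\sum\log Y\ge0$. Now \eqref{eq:sampling} gives \eqref{eq:E1}.

For \eqref{eq:E2}, take a $1/N$-net of the unit sphere with at most $(3N)^d$ points. Put $u=\log(4NH|\Phi|(3N)^d/\delta)$, so that $\lambda\ge4u+10$. Fix $n$, $h$, $\phi\in\Phi_h$ and $\theta$ in the net. Let $f=(\theta^\top\phi)^2\in[0,1]$ and $\cD_h(f)=\sum_{x\in\cD_h}f(x)$. Apply Lemma~\ref{lem:markov} to $Y=1\pm f(x)/2$, and use $\log(1+y)\ge y-y^2$ for $|y|\le\frac12$. Except with probability $\delta/2$, all these choices satisfy
\[
|\cD_h(f)-\rho_h(f)|\le\tfrac12\cD_h(f)+2u .
\]
Moving a unit vector to its nearest net point changes each of $\cD_h(f)$ and $\rho_h(f)$ by at most $2$. Hence every unit $\theta$ satisfies
\[
|\cD_h(f)-\rho_h(f)|\le\tfrac12\cD_h(f)+2u+5\le\tfrac12\big(\cD_h(f)+\lambda\big).
\]
For $\phi=\hat\phi_h$ we have $\cD_h(f)+\lambda=\|\theta\|^2_{\Sigma_h}$. Rearranging and rescaling $\theta$ gives \eqref{eq:E2}.
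\end{proof}

\subsection{Statistical Guarantees}
\begin{lemma}[The bonus dominates the next error]\label{lem:bonus}
On $\cE$, we have $H\hat P_he_{h+1}\le\beta_h$ pointwise for all $h<H$.
\end{lemma}
\begin{proof}
Write $\hat P_he_{h+1}=\theta^\top\hat\phi_h$, where $\theta=\int\hat w_h(s')e_{h+1}(s')\,ds'$ has $\|\theta\|_2^2\le d$. Since $0\le\hat P_he_{h+1}\le P^\star_he_{h+1}+e_h$, Jensen's inequality, \eqref{eq:sampling} and \eqref{eq:E1} give
\[
\rho_h\big((\theta^\top\hat\phi_h)^2\big)\le2\tilde\rho_{h+1}(e_{h+1}^2)+2\rho_h(e_h^2)\le8A\iota .
\]
By \eqref{eq:E2}, $\|\theta\|_{\Sigma_h}^2\le16A\iota+2d\lambda\le\alpha^2/H^2$. Cauchy--Schwarz then gives $H\theta^\top\hat\phi_h\le\alpha\|\hat\phi_h\|_{\Sigma_h^{-1}}$. Finally, $H\hat P_he_{h+1}\le H$.
\end{proof}

\begin{lemma}[Equilibrium gap]\label{lem:gap}
On $\cE$, we have $\Gap(\pi^{(n)})\le\Delta^{(n)}$ for all $n$.
\end{lemma}
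\begin{proof}
Let $c=H\sqrt{A\zeta^{(n)}}$. Since $n\,d_1(e_1^2)=\rho_1(e_1^2)\le2A\iota$, we have $Hd_1(e_1)\le c$. By Lemmas~\ref{lem:sim} and~\ref{lem:bonus}, every policy $\pi$ satisfies
\[
\big|v^\pi_{\hat P,r_i}-v^\pi_{P^\star,r_i}\big|\le Hv^\pi_{\hat P,e}
=Hd_1(e_1)+\sum_{h<H}\E^\pi_{\hat P}\big[H(\hat P_he_{h+1})(x_h)\big]\le c+v^\pi_{\hat P,\beta}.
\]
Apply this to $\pi'\in\Dev_i(\pi^{(n)})$ and to $\pi^{(n)}$, with \eqref{eq:oracle} in between:
\[
v^{\pi'}_{P^\star,r_i}\le v^{\pi'}_{\hat P,r_i+\beta}+c\le v^{\pi^{(n)}}_{\hat P,r_i+\beta}+c
\le v^{\pi^{(n)}}_{P^\star,r_i}+2v^{\pi^{(n)}}_{\hat P,\beta}+2c=v^{\pi^{(n)}}_{P^\star,r_i}+\Delta^{(n)}.\qedhere
\]
\end{proof}

\begin{lemma}[Progress]\label{lem:progress}
On $\cE$, the average $\frac1N\sum_n\Delta^{(n)}$ is at most the right side of \eqref{eq:bound}.
\end{lemma}
\begin{proof}
In round $n$, let $g_h^{(n)}(s)=\max_a\beta_h(s,a)+H^2e_h(s)\in[0,2H^2]$. Lemma~\ref{lem:sim}, now with $P=P^\star$ and reward $\beta$, gives
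\begin{equation}\label{eq:transfer}
v^{\pi^{(n)}}_{\hat P,\beta}\le v^{\pi^{(n)}}_{P^\star,\beta+H^2e}\le\sum_h\mu_h^{(n)}\big(g_h^{(n)}\big).
\end{equation}
Summing the left inequality of \eqref{eq:E2} over the $d$ columns $\theta$ of $\Sigma_h^{-1/2}$ shows that $\rho_h(\beta_h^2)\le2d\alpha^2$. With \eqref{eq:sampling} and \eqref{eq:E1}, this yields
\[
\sum_{t<n}\mu_h^{(t)}\big((g_h^{(n)})^2\big)\le2A\rho_h(\beta_h^2)+2H^4\rho_h(e_h^2)\le4A(d\alpha^2+H^4\iota).
\]
For fixed $h$, the measures $\mu_h^{(1)},\dots,\mu_h^{(N)}$ span at most $d$ dimensions. Indeed, they all equal $d_1$ if $h=1$, and otherwise their densities are linear combinations of the coordinates of $w^\star_{h-1}$. Lemma~\ref{lem:potential} with $B=2H^2$, together with $\iota\ge1$, gives
\[
\frac1N\sum_n\mu_h^{(n)}\big(g_h^{(n)}\big)\le\sqrt{\frac{12A(d\alpha^2+H^4\iota)\,d\log(N+1)}{N}} .
\]
Sum over $h$, and use \eqref{eq:transfer}, \eqref{eq:delta} and $2\sqrt{12}<7$.
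\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}}
On $\cE$, Lemma~\ref{lem:gap} gives $\Gap(\hat\pi)\le\min_n\Delta^{(n)}\le\frac1N\sum_n\Delta^{(n)}$. So Lemmas~\ref{lem:event} and~\ref{lem:progress} prove \eqref{eq:bound}. With the NE oracle, $\hat\pi$ is a product policy.

The stated orders of $\lambda,\alpha,\zeta^{(n)}$ are compatible with \eqref{eq:param} because $|\Phi|\le|\cM|$. Since $\log(N+1)\le\iota$, they turn \eqref{eq:bound} into $O(\iota\sqrt{G/N})$, where $G=H^4d^4A^2+H^6dA$. Let $\ell=\log(2HdA|\cM|/(\delta\varepsilon))$ and $N=\lceil CG\ell^2/\varepsilon^2\rceil$ with $C\ge2$. Then $\iota=O(\ell\log C)$, so the bound is $O(\varepsilon\log C/\sqrt C)$. This is less than $\varepsilon$ for a large constant $C$. \qed

\section{Analysis of the Factored Markov Games}\label{app:factor}
We prove Theorem~\ref{thm:factor} by the same steps. Let $e_{h,i}(s)$ be the total variation error of the $i$th fitted factor, maximized over $a_i$. It depends only on $s[Z_i]$. Total variation is subadditive over products, so Lemma~\ref{lem:sim} applies with $e_h=\sum_ie_{h,i}$.

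\subsection{High Probability Events}
Apply the first half of the proof of Lemma~\ref{lem:event} to each factor, noting that $a_i$ is uniform on at most $\tilde A$ actions. Apply the second half to the candidates for each $\bar\phi_{h,i}$. There are at most $|\Phi|^L$ of them, with norm at most $1$ and dimension at most $d^L$, so it suffices that $\lambda\ge16d^L\log(4NHM|\Phi|^L/\delta)$. After a union bound over $i$, with probability at least $1-\delta$, every $\bar\phi_{h,i}$ satisfies \eqref{eq:E2} with its own covariance matrix $\Sigma_{h,i}$, and
\[
\rho_h(e_{h,i}^2)+\tilde\rho_h(e_{h,i}^2)\le2\tilde A\iota\qquad\text{for all }n,h,i .
\]

\subsection{Statistical Guarantees}
\paragraph{Equilibrium gap} Integrating out the coordinates outside $Z_i$ gives $\hat P_he_{h+1,i}=\theta^\top\bar\phi_{h,i}$ with $\|\theta\|_2^2\le d^L$, and
\[
0\le\hat P_he_{h+1,i}\le P^\star_he_{h+1,i}+\sum_{j\in Z_i}e_{h,j}.
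\]
As in Lemma~\ref{lem:bonus}, $\|\theta\|^2_{\Sigma_{h,i}}\le4(L+1)^2\tilde A\iota+2d^L\lambda\le\alpha^2/H^2$, and so $H\hat P_he_{h+1,i}\le\beta_{h,i}$. Also $d_1(e_{1,i})\le(\tilde A\zeta^{(n)})^{1/2}$. Sum both inequalities over $i$. The proof of Lemma~\ref{lem:gap}, with $c=HM(\tilde A\zeta^{(n)})^{1/2}$, then gives $\Gap(\pi^{(n)})\le\Delta^{(n)}$.

\paragraph{Progress} Let $b_{h,i}=\max_a\beta_{h,i}(\cdot,a)$. Since $\beta_h\le HM$, Lemma~\ref{lem:sim} gives
\[
v^{\pi^{(n)}}_{\hat P,\beta}\le\sum_{h,i}\Big[\mu_h^{(n)}(b_{h,i})+H^2M\mu_h^{(n)}(e_{h,i})\Big].
\]
The function $\beta_{h,i}$ involves at most $L$ actions, so $\rho_h(b_{h,i}^2)\le\tilde A^L\rho_h(\beta_{h,i}^2)\le2\tilde A^Ld^L\alpha^2$. The marginals of the $\mu_h^{(n)}$ on a fixed set $W$ of coordinates span at most $d^{|W|}$ dimensions: for $h>1$ their densities are combinations of the entries of $\bigotimes_{j\in W}w^\star_{h-1,j}$. Apply Lemma~\ref{lem:potential} to $b_{h,i}$ with $W=\bigcup_{j\in Z_i}Z_j$, and to $e_{h,i}$ with $W=Z_i$. These sets have at most $L^2$ and $L$ elements, so
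\[
\Gap(\hat\pi)\le\frac1N\sum_n\Delta^{(n)}=O\Big(\frac{\iota}{\sqrt N}\Big[H^2M\sqrt{d^{L^2+3L}\tilde A^{L+2}}+H^3M^2\sqrt{d^L\tilde A}\Big]\Big).
\]
Choosing $N$ as in the proof of Theorem~\ref{thm:main} proves Theorem~\ref{thm:factor}. \qed

\section{Auxiliary Lemmas}
\begin{lemma}[Exponential inequality]\label{lem:markov}
Let $Y_1,\dots,Y_k\ge0$ be adapted and integrable, and let $m_t$ be the conditional mean of $Y_t$ given the past. With probability at least $1-e^{-u}$, we have $\sum_t(\log Y_t+1-m_t)\le u$.
\end{lemma}
\begin{proof}
The factor $Y_te^{1-m_t}$ has conditional mean $m_te^{1-m_t}\le1$. Apply Markov's inequality to the product of these factors.
\end{proof}

\begin{lemma}[Trace--rank potential lemma]\label{lem:potential}
Let $\mu_1,\dots,\mu_N$ be probability measures that span a space of dimension at most $d$. Let $g_1,\dots,g_N$ take values in $[0,B]$ and satisfy $\sum_{t<n}\mu_t(g_n^2)\le K$ for all $n$. Then
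\[
\Big(\frac1N\sum_{n=1}^N\mu_n(g_n)\Big)^2\le\frac1N\sum_{n=1}^N\mu_n(g_n)^2\le\frac{(K+2B^2)\,d\log(N+1)}{N}.
\]
\end{lemma}
\begin{proof}
The first inequality is Jensen's. For the second, let $p_n$ be the density of $\mu_n$ with respect to $\bar\mu=\frac1N\sum_t\mu_t$. Let $q_n=1+p_1+\dots+p_n$, so that $q_0=1$ and $q_N=N+1$. Consider the nonnegative $N\times N$ matrix
\[
T_{mn}=\mu_m(p_n/q_n).
\]
Its $m$th row is linear in $\mu_m$, so its rank is at most $d$. Its row sums are at most $\log(N+1)$, because $p_n/q_n=1-q_{n-1}/q_n\le\log(q_n/q_{n-1})$. Thus $T$ has at most $d$ nonzero eigenvalues, counted with multiplicity, each of modulus at most $\log(N+1)$. Hence $\sum_nT_{nn}\le d\log(N+1)$. Finally, by Cauchy--Schwarz,
\[
\mu_n(g_n)^2\le\bar\mu(p_n^2/q_n)\;\bar\mu(q_ng_n^2)\le T_{nn}\,(K+2B^2).\qedhere
\]
\end{proof}

\begin{remark}[The normalization is needed]\label{rem:norm}
This example is not used in the proofs. It shows that under counting measure the integral bound in \eqref{eq:norm} cannot be replaced by $\|w(s')\|_2\le\sqrt d$.

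Take one player, $H=4$, the actions ``stay'' and ``quit'', and a good and a bad block of $K$ states each. Play starts in the good block. Staying in a good state leads to the good block, every other pair leads to the bad block, and the next state is uniform in its block. Quitting at step $1$ pays $1/2$, a good state at step $4$ pays $1$, and all other rewards vanish. The class has one other model, which at step $3$ sends every pair to the bad block. Let $w(s')\in\mathbb R^2$ be the indicator vector of the block of $s'$, and let $\phi(s,a)$ be $1/K$ times that of the next block. Then $\|w(s')\|_2=1$, and the bonus is at most $\alpha/(K\sqrt\lambda)<1/8$ for large $K$.

With probability at least $3/4$, the first round records no pair (good, stay) at step $3$, so the two likelihoods are equal. If ties go to the wrong model, the planner quits at step $1$, and no later round records such a pair. The output then has gap $1/2$, whatever $N$ was chosen.
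\end{remark}

\end{document}
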